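\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Optimal defects for a nonlinear crack]{Optimal defects in the shape-topological control of a nonlinear crack:\\ sharp bounds for the anti-plane dipole matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{49Q10, 30C75, 35B25, 74G70.}
\keywords{Shape-topological control, crack-defect interaction, dipole matrix, virtual mass, equivalent ellipse, univalent function, strain energy release rate}

\begin{document}

\begin{abstract}
We consider the control of an anti-plane crack by one small connected defect that must fit into a given disk. In the topological derivative of Kovtunenko and Leugering the defect enters through its dipole matrix, which they evaluate for ellipses. We find the closure of the set of all dipole matrices, for every stiffness of the defect.

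For holes and rigid inclusions the extremal shape is an I-beam, made of a diameter and two circular arcs. This follows from a sharp inequality for planar continua. For finite positive stiffness the extremal matrices are limits of laminated combs. The optimal topological derivative is obtained in closed form. It exceeds that of the best ellipse by a factor of at most $24-16\sqrt2$ in the first case and at most $2$ in the second, and both constants are sharp. If the topological expansion holds for each fixed ellipse, these formulas give the extreme values of the strain energy release rate to leading order, even when the shape varies with the size of the defect.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

The aim of this paper is to find the best defect for the control of a crack, and to measure how much better it is than an ellipse.

In fracture mechanics, a small inhomogeneity can shield or amplify a crack. See \cite{PMMM} for traction-free cracks and \cite{LSZ,XNS} for cracks with non-penetration. Kovtunenko and Leugering \cite{KL} consider an anti-plane crack with non-penetration and a defect $x^0+\varepsilon\omega$ of relative stiffness $\delta$, where $\omega$ is a domain in the unit disk $B$. Under assumptions on the contact set, they expand the strain energy release rate (SERR) in the form
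\begin{equation}\label{exp}
J_\varepsilon(\omega,\delta)=J^0+\varepsilon^2\,\xi^\top A_{(\omega,\delta)}\eta+{\rm o}(\varepsilon^2).
\end{equation}
The vectors $\xi,\eta$ do not depend on $\omega$ or $\delta$, and $A_{(\omega,\delta)}$ is the dipole matrix. They evaluate it for ellipses inscribed in $B$, referring to the equivalent ellipse concept \cite{BHV,PMMM}.

However, the ellipse equivalent to an admissible shape need not fit into $B$. We prove that its semi-axes $p\ge q$ satisfy
\begin{align}
p+q&\le 1+\sqrt{q(p+q)/2}&&\text{if }\delta\in\{0,\infty\},\label{pq0}\\
p(p+q)&\le2&&\text{if }0<\delta<\infty,\ \delta\ne1.\label{pq1}
\end{align}
Up to closure there are no other restrictions. This solves the problem of optimizing the second term of \eqref{exp} over all connected shapes. For holes and rigid inclusions the optimum is given by a rotated copy of an \emph{I-beam}
\begin{equation}\label{beam}
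K_t=[-i,i]\cup\{e^{i\theta}:|\cos\theta|\le t\},\qquad 0\le t\le1.
\end{equation}
The largest gain over ellipses is $24-16\sqrt2\approx1.37$ in case \eqref{pq0}. In case \eqref{pq1} the sharp bound for the gain is $2$, whatever the stiffness.

On the mathematical side, the known optimal bounds for dipole matrices prescribe the area of the defect \cite{Li,CV,ACKKL}. They do not confine it to a disk. Our proof of \eqref{pq1} uses classical tools of the theory of composites. The main new result is \eqref{pq0}. It says that a continuum in $\overline B$ of logarithmic capacity $R\ge\frac12$, with exterior conformal map $z+\varphi_0+\varphi_1/z+\cdots$, satisfies
\begin{equation}\label{main}
|\varphi_1|\le(1-R)(3R-1).
\end{equation}
The closest earlier work we know is that of Netanyahu \cite{Ne}. He found the sharp bound $|a_2|\le\frac2d(1-\sqrt d)(3\sqrt d-1)$ for normalized univalent functions whose nearest omitted value has modulus $d$. See \cite{Ba,Ki} for related problems. By the square root transformation, his theorem gives \eqref{main} for continua symmetric about the center of $B$, and his forked slit turns into $K_t$. To our knowledge, \eqref{main} is new without this symmetry.

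The difficulty is that the problem is not convex, and $\varphi_1$ is a second-order coefficient to which circular symmetrization does not apply directly. We first map the exterior of the continuum onto the exterior of a rectangle. This leads to a nonlocal variational problem on the circle, where rearrangement is available and gives one axis of symmetry. The second axis comes from two moment identities.

The paper is organized as follows. Section~\ref{sec2} describes the model. Section~\ref{sec3} treats holes and rigid inclusions, and Section~\ref{sec4} inclusions of finite stiffness. In Section~\ref{sec5} we compute the optimal values. There we also show that \eqref{exp}, if valid for each fixed ellipse, holds uniformly over all shapes. Section~\ref{sec6} discusses the results, and Appendix~\ref{appA} contains the explicit formulas for $K_t$.

\section{Crack-defect interaction and the dipole matrix}\label{sec2}

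\subsection{Variational problem}

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain containing the origin, with the crack $\Gamma=\{x\in\Omega:x_1\le0,\ x_2=0\}$. Its boundary is divided into $\Gamma_D$ and $\Gamma_N$. As in \cite{KL}, the Dirichlet integral is assumed coercive on the functions in $H^1(\Omega\setminus\Gamma)$ that vanish on $\Gamma_D$. We fix $\mu>0$, $g\in L^2(\Gamma_N)$ and $x^0\in\Omega\setminus\Gamma$.

The class $\Theta$ of admissible shapes consists of all Lipschitz domains $\omega\subseteq B$. In particular, shapes are connected. In \cite{KL} they are also normalized to contain $0$ and to touch $\partial B$. All our optimizing sequences are of this kind, so the normalization does not affect the optimal values.

Let $\chi=\delta$ in the defect $x^0+\varepsilon\omega$ and $\chi=1$ elsewhere. The displacement $u$ minimizes
\[
\frac\mu2\int_{\Omega\setminus\Gamma}\chi|\nabla u|^2dx-\int_{\Gamma_N}gu\,dS
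\]
subject to $u=0$ on $\Gamma_D$ and $[\![u]\!]\ge0$ on $\Gamma$. For $\delta=0$ the defect is a hole. For $\delta=\infty$ it is rigid, that is, $u$ is constant on it. The SERR is given by the Griffith formula \cite{KK,KL}
\begin{equation}\label{serr}
J_\varepsilon(\omega,\delta)=\frac\mu2\int_{\Omega\setminus\Gamma}\nabla u^\top\bigl(\nabla V+\nabla V^\top-({\rm div}\,V)\,{\rm Id}\bigr)\nabla u\,dx.
\end{equation}
Here $V$ is a smooth field parallel to the crack, equal to $(1,0)^\top$ near the tip, and supported away from $\partial\Omega$ and $x^0$. We write $u^0$ and $J^0$ for the displacement and the SERR without defect.

The following assumption is needed only in Theorem~\ref{th5}.

\smallskip\noindent
(E) \emph{There are $\xi,\eta\in\mathbb R^2$ such that \eqref{exp} holds for every fixed ellipse $\omega\in\Theta$ centered at $0$ and every fixed $0<\delta<\infty$.}

\smallskip\noindent
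An expansion of this form is the conclusion of \cite[Theorem~3]{KL}. It is obtained there when the contact set of $u^0$ is separated from the tip and the contact sets converge in measure. In that theorem $\xi=\nabla u^0(x^0)$, and $\eta$ is a multiple of the gradient of a weight function at $x^0$. We use neither the size nor the sign of this multiple.

\subsection{Dipole matrix}

In the stretched variable $y$, let $\chi=\delta$ in $\omega$ and $\chi=1$ elsewhere. For any vector $\xi$, the solution of ${\rm div}(\chi\nabla W)=0$ in $\mathbb R^2$ that grows like $\xi^\top y$ satisfies
\begin{equation}\label{dip}
W=\xi^\top y+{\rm const}+\frac{y^\top A_{(\omega,\delta)}\xi}{2\pi|y|^2}+{\rm O}(|y|^{-2}).
\end{equation}
This defines the symmetric matrix $A_{(\omega,\delta)}$, also for $\delta=0$ and $\delta=\infty$. For $0<\delta<\infty$ one has \cite[Lemma~1]{KL}
\begin{equation}\label{dipint}
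A_{(\omega,\delta)}\xi=\int_B(1-\chi)\nabla W\,dy.
\end{equation}
Replacing $\omega$ by $\kappa\omega$ multiplies the matrix by $\kappa^2$, and rotating $\omega$ rotates it. Let $Q$ be the rotation by $\pi/2$. The stream function of $W$ solves the problem with $1/\delta$ in place of $\delta$, which gives Keller's duality \cite{Ke}
\begin{equation}\label{dual}
A_{(\omega,1/\delta)}=-QA_{(\omega,\delta)}Q^\top.
\end{equation}
It is therefore enough to treat $0\le\delta<1$. In this range the eigenvalues satisfy $0\le\lambda_1\le\lambda_2$. We denote by $\mathcal A_\delta$ the closure of $\{A_{(\omega,\delta)}:\omega\in\Theta\}$.

For an ellipse with semi-axes $p\ge q$ (see \cite[Appendix~A]{KL}),
\begin{equation}\label{ell}
\lambda_1=\pi(1-\delta)\frac{pq(p+q)}{p+\delta q},\qquad
\lambda_2=\pi(1-\delta)\frac{pq(p+q)}{\delta p+q}.
\end{equation}
Every positive definite matrix with $\lambda_1/\lambda_2>\delta$ comes from exactly one centered ellipse, its \emph{equivalent ellipse}. For $\delta=0$ we also admit segments, $q=0$. By \eqref{dual}, a shape has the same equivalent ellipse for $\delta$ and for $1/\delta$.

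\section{Holes and rigid inclusions}\label{sec3}

We identify $\mathbb R^2$ with $\mathbb C$. Let $K\subset\overline B$ be a continuum that is not a point, and let $\Omega_K$ be the unbounded component of its complement. Let
\[
\varphi(z)=z+\varphi_0+\varphi_1z^{-1}+\cdots
\]
map $\Omega_K$ conformally onto $\{|w|>R\}$. Then $R\le1$ is the capacity of $K$. For a hole with $\overline\omega=K$, the solution in \eqref{dip} is $W=\Re(\bar\xi\varphi+R^2\xi/\varphi)$. This gives the classical formulas (cf.\ \cite{PS})
\begin{equation}\label{conf}
A\xi=2\pi(R^2\xi+\varphi_1\bar\xi),\qquad \lambda_{1}=2\pi(R^2-|\varphi_1|),\quad\lambda_{2}=2\pi(R^2+|\varphi_1|).
\end{equation}
We use them to define the dipole matrix of any continuum. For the area theorem, the kernel theorem and other standard facts on conformal maps, see \cite{Po}.

\subsection{Reduction to the unit circle}\label{sec3.1}

Fix $0<t<1$ and put
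\[
R=\frac{1+t}2,\qquad s=3-\frac2R\in(-1,1).
\]
Let $P_t(w)=w+sR^2/w+\cdots$ be the odd function on $|w|>R$ with
\begin{equation}\label{sc}
P_t'(w)^2=1-2sR^2w^{-2}+R^4w^{-4}.
\end{equation}
This is the Schwarz--Christoffel map onto the exterior of a rectangle $\mathcal R_t$ centered at $0$. The arcs of $w=Re^{i\theta}$ where $\cos2\theta>s$ go to the vertical sides. These sides lie on the lines with real part $\pm h(t)$, where
\[
h(t)=R\int_0^{\pi/2}\sqrt{2(s-\cos2\theta)_+}\,d\theta.
\]
Both $R$ and $s$ increase with $t$. Hence $h(t)$ increases strictly, from $0$ to $2$.

For a real function $v=v_0+\sum_{n\ge1}(v_n\cos n\theta+\tilde v_n\sin n\theta)$ in $H^{1/2}(\partial B)$, set
\begin{equation}\label{doug}
\mathcal D(v)=\sum_{n\ge1}n(v_n^2+\tilde v_n^2)=\frac1{2\pi^2}\iint\frac{|v(\theta)-v(\theta')|^2}{|e^{i\theta}-e^{i\theta'}|^2}\,d\theta\,d\theta'.
\end{equation}
Thus $\pi\mathcal D(v)$ is the Dirichlet integral of the harmonic extension of $v$ to $B$. With $S_hv={\rm sign}(v)(|v|-h)_+$ we define
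\[
\mathcal E_h(v)=\mathcal D(v)+\mathcal D(S_hv)-4v_1.
\]

To a continuum $K\subset\overline B$ of capacity $R$ we attach the univalent function $F=P_t\circ\varphi$. Let $v_K$ be the trace of $\Re F$ on $\partial B$, taken from $|z|>1$. By Lemma~\ref{lemA} in the appendix, $K_t$ has capacity $R$ and $\varphi_1=R^2-t^2$. We write $F_t$ and $v^t$ for its functions $F$ and $v_K$.

The next lemma is an area argument in the tradition of Gr\"otzsch. For a related use of rectangles, see \cite{Bo}.

\begin{lemma}\label{lem1}
Let $h=h(t)$. Every continuum $K\subset\overline B$ of capacity $R=(1+t)/2$ satisfies
\begin{equation}\label{comp}
\mathcal E_h(v_K)\le-2-2sR^2-\frac{|\mathcal R_t|}\pi-2\Re\varphi_1.
\end{equation}
Equality holds for $K=K_t$. Conversely, if equality holds and $v_K=v^t$, then $K=K_t$.
\end{lemma}

\begin{proof}
Write $F=z+\sum_{n\ge0}f_nz^{-n}$ for $|z|>1$, so that $f_1=\varphi_1+sR^2$. Put $\Sigma=\sum n|f_n|^2$, which is finite by the area theorem. Then
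\[
\mathcal D(v_K)=1+2\Re f_1+\Sigma,\qquad (v_K)_1=1+\Re f_1.
\]
Let $U=S_h(\Re F)$ in $\Omega_K$ and $U=0$ elsewhere. As $z\to\partial\Omega_K$, the value $F(z)$ approaches $\partial\mathcal R_t$, so $U$ is continuous. Also $|\nabla U|\le|F'|$ in $\Omega_K$, and $F'$ is square integrable on bounded parts of $\Omega_K$. Hence $U\in H^1_{\rm loc}(\mathbb C)$, and its trace on $\partial B$ is $S_hv_K$.

The complement of $F(\{|z|>1\})$ has area $\pi(1-\Sigma)$. It contains the disjoint sets $\mathcal R_t$ and $F(B\cap\Omega_K)$. By Dirichlet's principle,
\begin{equation}\label{chain}
\pi\mathcal D(S_hv_K)\le\int_B|\nabla U|^2\le\int_{B\cap\Omega_K}|F'|^2\le\pi(1-\Sigma)-|\mathcal R_t|.
\end{equation}
Adding these relations gives \eqref{comp}.

For $K_t$, call this function $U_t$. By Lemma~\ref{lemA}, it equals $\Re F_t\mp h$ in the right and left halves of $B$. It is odd in $\Re z$ and vanishes on the diameter $[-i,i]$. So it is harmonic in $B$, and the first two inequalities in \eqref{chain} are equalities. So is the third, because the rest of the complement consists of two analytic arcs.

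Finally, suppose that equality holds and $v_K=v^t$. Then $U$ is harmonic in $B$ and has the same trace as $U_t$. Thus $U=U_t$ in $\overline B$, and
\[
\mathbb C\setminus\Omega_K\subset\{z\in\overline B:U_t(z)=0\}=K_t.
\]
The capacities agree, so Schwarz's lemma gives $\Omega_K=\Omega_{K_t}$. Hence $K=K_t$.
\end{proof}

\subsection{The variational problem on the circle}

We use the rearrangement inequality of Baernstein and Taylor \cite{BT}. It states that $\iint v(\theta)v(\theta')k(|e^{i\theta}-e^{i\theta'}|)\,d\theta\,d\theta'$, with $k$ bounded and nonincreasing, does not decrease when $v\in L^2$ is replaced by its symmetric decreasing rearrangement $v^*$. Truncating the kernel in \eqref{doug}, we obtain $\mathcal D(v^*)\le\mathcal D(v)$.

\begin{lemma}\label{lem2}
For $0<t<1$, the function $v^t$ is the only minimizer of $\mathcal E_{h(t)}$ on $H^{1/2}(\partial B)$.
\end{lemma}

\begin{proof}
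Write $h=h(t)\in(0,2)$.

\emph{Step 1: existence and monotonicity.}
By \eqref{doug} we have $\mathcal D(S_h\cos\theta)<\mathcal D(\cos\theta)=1$. Therefore
\begin{equation}\label{minus2}
\inf\mathcal E_h<-2,\qquad\text{whereas}\qquad 2\mathcal D(v)-4v_1\ge-2\quad\text{for all }v.
\end{equation}
Along a minimizing sequence $\mathcal D$ is bounded. After subtracting the means, a subsequence converges in $L^2$ and almost everywhere to some $\hat v$. Suppose that the means tend to $\pm\infty$. Then the differences $S_hv(\theta)-S_hv(\theta')$ converge almost everywhere to those of $\hat v$. Fatou's lemma gives $\inf\mathcal E_h\ge2\mathcal D(\hat v)-4\hat v_1$, contrary to \eqref{minus2}. So the means are bounded, and Fatou's lemma yields a minimizer.

Let $v$ be any minimizer. We have $(S_hv)^*=S_h(v^*)$. Moreover $v_1\le(v^*)_1$, with equality only if $v=v^*$, since $\cos\theta$ is strictly decreasing on $[0,\pi]$. Hence $v=v^*$, that is, $v$ is even and nonincreasing on $(0,\pi)$. It is continuous there, because a jump would make \eqref{doug} infinite.

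We also regard $v$ as a nondecreasing function of $x=2\cos\theta\in(-2,2)$. The set $\{|v|\le h\}$ is not empty, since otherwise $\mathcal D(S_hv)=\mathcal D(v)$, contrary to \eqref{minus2}. By continuity it is an interval with endpoints $-2\le e_1<e_2\le2$.

\emph{Step 2: inner variations.}
The measure $m=-dv$ on $(0,\pi)$ is nonnegative and has no atoms. Integration by parts gives $nv_n=\frac2\pi\int\sin n\theta\,dm$, and in particular $\int\sin\theta\,dm<\infty$. By Abel summation and monotone convergence,
\[
\mathcal D(v)=\frac2{\pi^2}\iint L\,dm\,dm,\qquad
L(\theta,\theta')=\ln\left|\frac{\sin\frac{\theta+\theta'}2}{\sin\frac{\theta-\theta'}2}\right|.
\]
Let $\sigma$ be the image of $\frac2\pi\sin\theta\,dm$ under $x=2\cos\theta$. Let $\sigma_h$ be its restriction to $\{|v|>h\}$, which is the corresponding measure for $S_hv$. For $X=z+1/z$ with $|z|>1$, define
\[
C(X)=\int\frac{d\sigma(x)}{X-x}=\sum_{n\ge1}nv_nz^{-n},\qquad a=X-C,\qquad b=-\int\frac{d\sigma_h(x)}{X-x}.
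\]

Fix a real $X>2$ and transport $v$ by the flow of the vector field
\[
\beta(\theta)=\frac{\sin\theta}{X-2\cos\theta}.
\]
This is Schiffer's variation, in the form used for the loop equations of logarithmic gases; cf.\ \cite{Jo}. The flow commutes with $S_h$. The derivative of $L$ along it is
\[
\frac{\beta(\theta')\sin\theta-\beta(\theta)\sin\theta'}{\cos\theta'-\cos\theta}=2\beta(\theta)\beta(\theta').
\]
Since $\beta={\rm O}(\sin\theta)$, we may differentiate under the integrals. The derivatives of $\mathcal D(v)$ and $\mathcal D(S_hv)$ are $C^2$ and $b^2$. The derivative of $v_1$ is $\frac2\pi\int\beta\cos\theta\,dm=\frac12(XC-v_1)$. Stationarity gives $C^2+b^2-2XC+2v_1=0$. By analytic continuation,
\begin{equation}\label{loop}
a^2+b^2=X^2-2v_1,\qquad G:=a^2-b^2=X^2-2v_1-2b^2.
\end{equation}
In particular, $G$ is analytic outside the support of $\sigma_h$.

\emph{Step 3: outer variations.}
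Let $\psi$ be smooth. Suppose that $S_h(v+\tau\psi)=S_hv+\kappa\tau\psi$ for small $\tau$ of one sign, where $\kappa\in\{0,1\}$. Then, for these $\tau$,
\begin{equation}\label{outer}
\mathcal E_h(v+\tau\psi)-\mathcal E_h(v)=-\frac{2\tau}\pi\int_{-\pi}^\pi\Re(a+\kappa b)\,\psi\,d\theta+{\rm O}(\tau^2),
\end{equation}
with boundary values on $|z|=1$ in the sense of distributions.

Suppose that $e_2<2$. For $\psi$ supported in the open arc around $z=1$ where $v>h$, we have $\kappa=1$ for both signs of $\tau$. Thus $\Re(a+b)=0$ on that arc, and $a+b$ extends analytically across it as a function of $z$. It is real for real $z>1$, so it vanishes at $z=1$. We have shown that
\begin{equation}\label{free}
\Re(a+b)=0\ \text{ on }(e_2,2),\qquad (a+b)(2)=0,\qquad\text{if }e_2<2.
\end{equation}
The same holds on $(-2,e_1)$ and at $-2$ if $e_1>-2$.

Next we claim that
\begin{equation}\label{neg}
G\le0\quad\text{on }(e_1,e_2).
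\end{equation}
On this interval $b$ and $a^2$ are analytic and real, by \eqref{loop}. If $G>0$ at some point, then $a$ is real and $|a|>|b|$ near it. By Stieltjes inversion $\sigma$ vanishes there, so $v$ is locally constant. Take a nonzero $\psi\ge0$ supported near the corresponding $\theta$, and let $\tau$ have the sign of $a$. Then \eqref{outer} applies with $\kappa=0$ or $\kappa=1$. In both cases $a+\kappa b$ has the sign of $a$, so the energy decreases. This contradiction proves \eqref{neg}.

\emph{Step 4: a formula for $G$.}
We have
\[
a+b=X-\int\frac{d(\sigma+\sigma_h)}{X-x},\qquad a-b=X-\int\frac{d(\sigma-\sigma_h)}{X-x}.
\]
Both functions map the upper half-plane into itself. Each is real and strictly increasing on every real interval outside the support of its measure. Thus
\[
\arg G:=\arg(a+b)+\arg(a-b)\in(0,2\pi)
\]
is a bounded harmonic function. By \eqref{neg}, its boundary value is $\pi$ almost everywhere on $(e_1,e_2)$. We claim that for some $c_2\ge e_2$,
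\begin{equation}\label{arg}
\arg G=\tfrac\pi2\mathbf 1_{(e_2,2)}+\pi\mathbf 1_{(e_2,c_2)}\quad\text{a.e. on }(e_2,\infty).
\end{equation}

If $e_2<2$, then \eqref{free} shows that $\arg(a+b)$ is the first term. The function $a-b$ is real and increasing on $(e_2,\infty)$, so its argument has the form of the second term.

If $e_2=2$, then $G$ is analytic at $2$ and $G(2)\le0$. On $(2,\infty)$ we have $a+b\le a-b$, and both increase. If $a-b$ were negative at a point of this interval, then $G$ would be bounded below by a positive constant between $2$ and that point. This is impossible. So $\arg(a-b)=0$ on $(2,\infty)$, and $\arg(a+b)$ has the form of the second term. This proves \eqref{arg}.

In the same way, for some $c_1\le e_1$,
\[
\arg G=2\pi-\tfrac\pi2\mathbf 1_{(-2,e_1)}-\pi\mathbf 1_{(c_1,e_1)}\quad\text{a.e. on }(-\infty,e_1).
\]
These boundary values determine $\arg G$, and hence determine $G$ up to a positive factor. Since $G\sim X^2$ at infinity,
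\begin{equation}\label{G}
G=(X-c_1)(X-c_2)\sqrt{\frac{X^2-4}{(X-e_1)(X-e_2)}},\qquad c_1\le e_1<e_2\le c_2.
\end{equation}

\emph{Step 5: symmetry.}
By \eqref{loop}, $\ln(G/X^2)=-2v_1X^{-2}+{\rm O}(X^{-4})$. Comparing the coefficients of $X^{-1}$ and $X^{-3}$ with \eqref{G}, we find
\[
2(c_1+c_2)=e_1+e_2,\qquad 2(c_1^3+c_2^3)=e_1^3+e_2^3.
\]
By the first identity we may write $c_{1,2}=d\mp c$ and $e_{1,2}=2d\mp e$ with $e>0$. The ordering in \eqref{G} gives $c\ge e+|d|$. The second identity becomes
\[
d\,(c^2-e^2-d^2)=0.
\]
Since $c^2-e^2-d^2\ge2e|d|$, it follows that $d=0$.

\emph{Step 6: identification.}
Suppose that $e=2$. Then $b=0$ and $a^2=G=X^2-2v_1$. This is nonpositive on $(-2,2)$ and nonnegative for $X>2$, so $v_1=2$. Then $a=z-1/z$ and $v=2\cos\theta+{\rm const}$, which contradicts $|v|\le h<2$. Hence $e<2$, $\sigma_h\ne0$, and $v=\pm h$ at $x=\pm e$.

Now $G$ is even, and therefore so is $b^2$. As $b$ behaves like a nonzero multiple of $1/X$ at infinity, $b$ is odd. Thus $b(0)=0$. We evaluate \eqref{loop} and \eqref{G} at $X=0$, and we compare the coefficients of $X^{-2}$ in $\ln(G/X^2)$. This gives
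\[
v_1=c^2/e,\qquad 2v_1=c^2+2-e^2/2.
\]
With $e=2t'$ and $0<t'<1$, these equations yield $c^2=2t'(1+t')$ and $v_1=1+t'$. So $a^2=\frac12(X^2-2v_1+G)$ is the right-hand side of \eqref{explicit} with $t'$ in place of $t$. Hence $a=zF_{t'}'(z)$.

The Laurent coefficients of $F_{t'}$ are real, so $zF_{t'}'=X-\sum n(v^{t'})_nz^{-n}$. Therefore $v-v^{t'}$ is constant. At $x=\pm2t'$ we have $v=\pm h$ and, by Lemma~\ref{lemA}, $v^{t'}=\pm h(t')$. So the constant is zero and $h(t')=h(t)$. Thus $t'=t$ and $v=v^t$.
\end{proof}

\subsection{The range of the dipole matrix}

\begin{theorem}\label{th1}
Let $K\subset\overline B$ be a continuum of capacity $R\in[\frac12,1]$. Then
\[
|\varphi_1|\le(1-R)(3R-1).
\]
Equality holds for $K_t$ with $t=2R-1$. For $\frac12<R<1$ it holds only for the rotations of $K_t$.
\end{theorem}

\begin{proof}
For $R=\frac12$ this is the area theorem, and for $R=1$ we have $\varphi(z)=z$. Otherwise, rotate $K$ so that $\varphi_1\ge0$. Let $\Lambda=-2-2sR^2-|\mathcal R_t|/\pi$. Lemmas~\ref{lem1} and \ref{lem2} give
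\[
\Lambda-2(R^2-t^2)=\mathcal E_h(v^t)\le\mathcal E_h(v_K)\le\Lambda-2\varphi_1.
\]
Hence $\varphi_1\le R^2-t^2=(1-R)(3R-1)$. In the case of equality, $v_K=v^t$ by Lemma~\ref{lem2}, and then $K=K_t$ by Lemma~\ref{lem1}.
\end{proof}

\begin{corollary}\label{cor1}
Let $f(z)=z+a_2z^2+a_3z^3+\cdots$ be univalent in $B$, and suppose that $f(B)$ contains the disk $|w|<d$, where $\frac12\le d\le1$. Then
\[
|a_3-a_2^2|\le\frac{(1-d)(3d-1)}{d^2},
\]
and the bound is sharp.
\end{corollary}

\begin{proof}
The set omitted by $d/f(1/z)$ on $|z|>1$ is a continuum in $\overline B$. It has capacity $d$ and $|\varphi_1|=d^2|a_3-a_2^2|$. Every $K_t$ contains $0$, so its exterior arises in this way.
\end{proof}

\begin{theorem}\label{th2}
The set $\mathcal A_0$ consists of the symmetric matrices whose eigenvalues $0\le\lambda_1\le\lambda_2$ satisfy
\begin{equation}\label{range0}
\sqrt{\frac{\lambda_1+\lambda_2}\pi}-\sqrt{\frac{\lambda_1}{2\pi}}\le1.
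\end{equation}
This condition is equivalent to \eqref{pq0}. The curve of equality is
\begin{equation}\label{curve0}
\lambda_1=2\pi t^2,\qquad\lambda_2=\pi(1+2t-t^2),\qquad0\le t\le1,
\end{equation}
and these are the eigenvalues of $K_t$.
\end{theorem}

\begin{proof}
By \eqref{conf}, inequality \eqref{range0} reads $2R-1\le\sqrt{R^2-|\varphi_1|}$. This is trivial for $R\le\frac12$ and is Theorem~\ref{th1} otherwise. Formula \eqref{ell} turns it into \eqref{pq0}, and \eqref{conf} gives \eqref{curve0}.

For $t<1$ and large $j$, the sets $\{y\in B:{\rm dist}(y,K_t)<1/j\}$ belong to $\Theta$. By the kernel theorem their matrices converge to that of $K_t$. For $t=1$ we take $\omega=B$. Along \eqref{curve0} the ratio $\lambda_1/\lambda_2$ takes every value in $[0,1]$. The left-hand side of \eqref{range0} is positive and homogeneous on the nonzero matrices. So rotations and contractions of these shapes fill the whole set.
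\end{proof}

\section{Inclusions of finite stiffness}\label{sec4}

Here we combine the arithmetic and harmonic mean bounds with lamination. These are standard tools in homogenization \cite{Al}.

\begin{theorem}\label{th3}
Let $0<\delta<1$. The set $\mathcal A_\delta$ consists of $0$ and the positive definite matrices with
\begin{equation}\label{range1}
\frac1{\lambda_2}-\frac\delta{\lambda_1}\ge\frac{1+\delta}{2\pi}.
\end{equation}
This condition is equivalent to \eqref{pq1}. The only shape in $\Theta$ that gives equality is $B$.
\end{theorem}

\begin{proof}
Let $f=|\omega|/\pi$. The means of $\chi$ and $1/\chi$ over $B$ are
\[
k=1-f(1-\delta),\qquad k'=1+f(1-\delta)/\delta.
\]
By \eqref{dipint} and the equation for $W$,
\[
-\xi^\top A_{(\omega,\delta)}\xi=\min_{\nabla w\in L^2}\int_{\mathbb R^2}\bigl\{\chi|\nabla w|^2+(\chi-1)(2\xi^\top\nabla w+|\xi|^2)\bigr\}\,dy.
\]
Take $w=\frac{1-k}{1+k}\,\xi^\top y/\max\{1,|y|^2\}$. The integral then equals $-2\pi\frac{1-k}{1+k}|\xi|^2$. The same argument applies with $1/\delta$ and $k'$. By \eqref{dual}, we obtain
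\[
\lambda_-:=2\pi\frac{1-k}{1+k}\le\lambda_1\le\lambda_2\le2\pi\frac{k'-1}{k'+1}=:\lambda_+.
\]
A direct calculation gives $1/\lambda_+-\delta/\lambda_-=(1+\delta)/(2\pi)$ for every $f$. This proves \eqref{range1}. In particular $\lambda_1>\delta\lambda_2$, so the set in the theorem is closed. For an ellipse, the left-hand side of \eqref{range1} equals $(1+\delta)/(\pi p(p+q))$, which gives \eqref{pq1}.

Equality in \eqref{range1} forces $\lambda_1=\lambda_-$. Then $w$ is the minimizer for some $\xi\ne0$. It is also the minimizer for the coefficient that equals $k$ in $B$ and $1$ outside. Subtracting the two equations gives $\xi^\top\nabla\bigl((\chi-k)\mathbf 1_B\bigr)=0$ in $\mathbb R^2$. So $\chi=k$ almost everywhere in $B$, and $\omega=B$.

For the converse, fix $0<f<1$ and consider the combs
\[
\omega_N=\{y\in B:\ {\rm dist}(Ny_2,\mathbb Z)<f/2\ \text{ or }\ |y_1|<1/N\}.
\]
They belong to $\Theta$ for large $N$. By the lamination formula and the locality of $H$-convergence \cite[Chapter~1]{Al}, their coefficients $H$-converge to $\chi^*={\rm diag}(k,1/k')$ in $B$ and to the identity outside. The fields and fluxes therefore converge weakly to those of the limit problem. In that problem $\nabla W=2({\rm Id}+\chi^*)^{-1}\xi$ in $B$. By \eqref{dipint},
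\[
A_{(\omega_N,\delta)}\to2\pi({\rm Id}-\chi^*)({\rm Id}+\chi^*)^{-1}={\rm diag}(\lambda_-,\lambda_+).
\]
The ratio
\[
\frac{\lambda_-}{\lambda_+}=\frac{2\delta+f(1-\delta)}{2-f(1-\delta)}
\]
takes every value in $(\delta,1)$. Rotations and contractions of the combs and of $B$ thus fill the set.
\end{proof}

\section{Shape-topological control}\label{sec5}

\subsection{Optimal topological derivative}

For unit vectors $e,e'$ forming the angle $\vartheta\in[0,\pi]$, let
\[
M_\delta(\vartheta)=\sup_{\omega\in\Theta}e^\top A_{(\omega,\delta)}e'.
\]
Let $M^{\rm ell}_\delta(\vartheta)$ be the supremum over the ellipses in $\Theta$. The infimum over $\Theta$ is $-M_\delta(\pi-\vartheta)$. By \eqref{dual}, $M_{1/\delta}(\vartheta)=M_\delta(\pi-\vartheta)$, and likewise for $M^{\rm ell}_\delta$. So the next theorem covers both signs of the control and every stiffness.

\begin{theorem}\label{th4}
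{\rm(i)} For holes,
\[
M_0(\vartheta)=2\pi t,\qquad t=\frac{1+\cos\vartheta}{3-\cos\vartheta}.
\]
For $0<\vartheta<\pi$, exactly one continuum in $\overline B$ attains this value. It is $K_t$, rotated so that its diameter is orthogonal to $e+e'$.

{\rm(ii)} For $0<\delta<1$,
\[
M_\delta(\vartheta)=\frac{2\pi}{1+\delta}\times
\begin{cases}(1-\delta)\cos\vartheta&\text{if }\tan\frac\vartheta2\le\sqrt\delta,\\[2pt]
\bigl(\cos\frac\vartheta2-\sqrt\delta\sin\frac\vartheta2\bigr)_+^2&\text{otherwise.}\end{cases}
\]

{\rm(iii)} For all $\vartheta$,
\[
M_0\le(24-16\sqrt2)\,M_0^{\rm ell},\qquad M_\delta\le2M^{\rm ell}_\delta\quad(0<\delta<1).
\]
The first bound is attained at $\cos\vartheta=3-2\sqrt2$. For every $\delta\in(0,1)$, the ratio $M_\delta/M_\delta^{\rm ell}$ tends to $2$ as $\tan\frac\vartheta2\nearrow\delta^{-1/2}$.
\end{theorem}

\begin{proof}
Put $\alpha=\cos^2\frac\vartheta2$ and $\beta=\sin^2\frac\vartheta2$. The symmetric part of $e\,e'^\top$ has the eigenvalues $\alpha$ and $-\beta$. So the maximum of $e^\top Ae'$ over the rotations of $A$ is $\alpha\lambda_2-\beta\lambda_1$. It is reached when $e+e'$ is an eigenvector for $\lambda_2$. By homogeneity it suffices to maximize along the curves of equality in \eqref{range0} and \eqref{range1}.

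On \eqref{curve0} the value is $\pi\{\alpha+2\alpha t-(1+\beta)t^2\}$. Its only maximum is at $t=\alpha/(1+\beta)$ and equals $2\pi t$. The equality case of Theorem~\ref{th1} completes the proof of (i).

On the second curve, with $r=\lambda_1/\lambda_2\in(\delta,1]$, the value is
\[
\frac{2\pi}{1+\delta}(\alpha-\beta r)\Bigl(1-\frac\delta r\Bigr).
\]
This function of $r$ is concave, with stationary point $r=\sqrt{\delta\alpha/\beta}$. Maximizing it over $[\delta,1]$ gives (ii).

For (iii), an equivalent ellipse with major semi-axis $p$ becomes admissible after scaling by $1/p$. Hence $M_\delta\le(\sup p^2)\,M_\delta^{\rm ell}$. For holes, $p=R+|\varphi_1|/R$. This is at most $1$ if $R\le\frac12$. Otherwise Theorem~\ref{th1} gives
\[
p\le4-2R-1/R\le4-2\sqrt2,
\]
and $(4-2\sqrt2)^2=24-16\sqrt2$. At $\cos\vartheta=3-2\sqrt2$ we have $\beta=t=\sqrt2-1$. There
\[
M_0^{\rm ell}=\max_{0\le q\le1}\pi(1+q)(\alpha-\beta q)=\frac\pi{4\beta},
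\]
so the ratio is $8(\sqrt2-1)^2=24-16\sqrt2$.

For $0<\delta<1$, inequality \eqref{pq1} gives $p^2\le2$. Conversely, by Theorem~\ref{th3}, the matrix of an admissible ellipse with axis ratio $q/p$ stays in $\mathcal A_\delta$ after multiplication by $2/(1+q/p)$. An ellipse gives a positive value, after rotation, exactly when
\[
\frac{\delta+q/p}{1+\delta q/p}<\cot^2\frac\vartheta2.
\]
Such ellipses exist for $\tan\frac\vartheta2<\delta^{-1/2}$. Their ratios $q/p$ tend to $0$ as $\tan\frac\vartheta2\nearrow\delta^{-1/2}$. This proves the last assertion.
\end{proof}

\subsection{Optimal strain energy release rate}

The optimal shapes are limits of degenerating domains. To pass from the topological derivative to $J_\varepsilon$ itself, we need an estimate that is uniform in the shape. We use the Steklov--Poincar\'e technique of \cite{SZ}. No assumption on the contact set enters.

\begin{lemma}\label{lem3}
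There are $C,\varepsilon_0>0$ such that for all $\varepsilon<\varepsilon_0$, all $\omega,\omega'\in\Theta$ and all $\delta,\delta'\in[0,\infty]$,
\[
|J_\varepsilon(\omega,\delta)-J_\varepsilon(\omega',\delta')|\le C\varepsilon^2\bigl(\|A_{(\omega,\delta)}-A_{(\omega',\delta')}\|+\varepsilon\bigr).
\]
\end{lemma}

\begin{proof}
Fix a disk $B_r(x^0)$ whose closure lies in $\Omega\setminus\Gamma$ and does not meet ${\rm supp}\,V$. On circles around $x^0$, identify traces modulo constants with sequences in $\ell^2$, using the basis $(\pi n)^{-1/2}\cos n\theta$, $(\pi n)^{-1/2}\sin n\theta$. For $2\varepsilon\le\rho\le r$, the least value of $\int_{B_\rho(x^0)}\chi|\nabla u|^2$ for a given trace is the quadratic form of a bounded operator $\Lambda_\rho\ge0$. Hence
\[
T=(I-\Lambda_{2\varepsilon})(I+\Lambda_{2\varepsilon})^{-1}
\]
has norm at most $1$.

Outside $B_\varepsilon(x^0)$, a minimizer is the sum of a constant, growing modes and decaying modes. There is no logarithmic term, since the total flux is zero. If $\alpha$ and $\beta$ are the traces of the growing and decaying parts at radius $\rho$, then $\alpha-\beta=\Lambda_\rho(\alpha+\beta)$. At $\rho=2\varepsilon$ this means $\beta=T\alpha$. By \eqref{dip}, the block $n=1$ of $T$ is $A_{(\omega,\delta)}/(8\pi)$.

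Passing to the radius $r$ replaces $T$ by $ETE$, where $E={\rm diag}((2\varepsilon/r)^n)$. Therefore
\[
\Lambda_r=(I-ETE)(I+ETE)^{-1}=I-\frac{\varepsilon^2}{\pi r^2}\bigl(A_{(\omega,\delta)}\oplus0\bigr)+{\rm O}(\varepsilon^3)
\]
in operator norm, with a constant that depends only on $r$.

Outside $B_r(x^0)$ the displacement solves a variational inequality on a fixed convex cone. Its bilinear form is the Dirichlet form plus the form of $\Lambda_r$, and it is uniformly coercive for small $\varepsilon$. Let $u,u'$ be the solutions for the two defects. Both are uniformly bounded in $H^1$. Testing each inequality with the other solution gives
\[
\|u-u'\|_{H^1}\le C\|\Lambda_r-\Lambda_r'\|
\]
on this exterior domain. Since \eqref{serr} is a bounded quadratic form there, the lemma follows.
\end{proof}

\begin{theorem}\label{th5}
Assume {\rm(E)}. Then \eqref{exp} holds uniformly over $\omega\in\Theta$ and $\delta\in[0,\infty]$. If $\xi,\eta\ne0$ form the angle $\vartheta$, then for every $\delta\ne1$,
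\begin{align*}
\inf_{\omega\in\Theta}J_\varepsilon(\omega,\delta)&=J^0-\varepsilon^2|\xi||\eta|\,M_\delta(\pi-\vartheta)+{\rm o}(\varepsilon^2),\\
\sup_{\omega\in\Theta}J_\varepsilon(\omega,\delta)&=J^0+\varepsilon^2|\xi||\eta|\,M_\delta(\vartheta)+{\rm o}(\varepsilon^2).
\end{align*}
\end{theorem}

\begin{proof}
By Theorems~\ref{th2} and \ref{th3} and by \eqref{dual}, every admissible matrix is semidefinite and has norm at most $2\pi$. Replacing $(\omega,\varepsilon)$ by $(\omega/\sqrt2,\sqrt2\,\varepsilon)$ leaves the defect unchanged. So we may assume that the norm is at most $\pi$.

By \eqref{ell} and \eqref{dual}, every semidefinite matrix of norm at most $\pi$ belongs to an elliptic hole or a rigid ellipse, possibly degenerate, with $p(p+q)\le1$. It is thus a limit of matrices of centered ellipses in $\Theta$ with $0<\delta<\infty$. Given $\kappa>0$, choose finitely many such elliptic inclusions whose matrices form a $\kappa$-net of this compact set. Apply (E) to each of them and use Lemma~\ref{lem3}. This gives
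\[
\limsup_{\varepsilon\to0}\ \varepsilon^{-2}\sup_{\omega,\delta}\bigl|J_\varepsilon(\omega,\delta)-J^0-\varepsilon^2\xi^\top A_{(\omega,\delta)}\eta\bigr|\le(C+|\xi||\eta|)\,\kappa.
\]
Since $\kappa$ is arbitrary, the expansion is uniform. The two formulas follow from the definition of $M_\delta$.
\end{proof}

\section{Discussion}\label{sec6}

Under (E), Theorem~\ref{th5} is a lower bound for the SERR that no connected defect in $B_\varepsilon(x^0)$ can beat to order $\varepsilon^2$, however its shape depends on $\varepsilon$. Theorem~\ref{th4} identifies shapes that approach it.

Consider for example $\vartheta=\pi/2$. A circular defect has no effect at order $\varepsilon^2$. In units of $\varepsilon^2|\xi||\eta|$, the best elliptic hole changes the SERR by $\pi/2$ and is a straight crack. The best hole of any shape changes it by $2\pi/3$ and is the I-beam $K_{1/3}$. Very soft combs approach $\pi$.

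In particular, optimization does not commute with the passage from soft inclusions to holes. For $0<\vartheta<\pi$,
\[
\lim_{\delta\searrow0}M_\delta(\vartheta)=\pi(1+\cos\vartheta)>2\pi\,\frac{1+\cos\vartheta}{3-\cos\vartheta}=M_0(\vartheta).
\]
The reason is connectedness. The thin spine of a comb has no effect in the limit when $\delta>0$, but it is a complete barrier when $\delta=0$.

We have not treated holes with a prescribed number of components greater than one, nor plane elasticity.

\appendix
\section{I-beam shaped defects}\label{appA}

We use the notation of Section~\ref{sec3.1} and put $X=z+1/z$.

\begin{lemma}\label{lemA}
For $0<t<1$, the continuum $K_t$ has capacity $R=(1+t)/2$ and $\varphi_1=R^2-t^2$. The function $F_t=P_t\circ\varphi$ is odd and has real Laurent coefficients at infinity. We have $\pm\Re F_t>h(t)$ at the points of $\overline B\setminus K_t$ with $\pm\Re z>0$. Moreover, $\Re F_t$ tends to $\pm h(t)$ on the right and left sides of the open diameter, and at the endpoints of the arcs where $\Re z=\pm t$. Finally, for $|z|>1$,
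\begin{equation}\label{explicit}
\bigl(zF_t'(z)\bigr)^2=\frac12\Bigl\{X^2-2(1+t)+\bigl(X^2-2t(1+t)\bigr)\sqrt{\frac{X^2-4}{X^2-4t^2}}\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma=\sqrt{1-t^2}$. The function $Y=z-1/z$ maps $\{\Re z>0\}\setminus K_t$ conformally onto $\mathbb C\setminus\{iy:|y|\ge2\gamma\}$. This is also the image of $\{\Re\Phi>0\}$ under $\Phi\mapsto\Phi-\gamma^2/\Phi$. So the relation
\[
\Phi-\gamma^2/\Phi=z-1/z
\]
defines a conformal map $\Phi(z)$ of $\{\Re z>0\}\setminus K_t$ onto the right half-plane. It takes the right half of $B$ onto the half-disk $|\Phi|<\gamma$, and the endpoints of the arcs to $\pm i\gamma$. It takes the rays $\{iy:|y|>1\}$ onto $\{iy:|y|>1+t\}$.

By reflection, $\Phi$ maps $\mathbb C\setminus K_t$ onto $\mathbb C\setminus[-2iR,2iR]$, and $\Phi=z-t^2/z+\cdots$. Hence $\Phi=\varphi-R^2/\varphi$. This gives the capacity and $\varphi_1=R^2-t^2$. The symmetries of $F_t$ follow from those of $K_t$ and $P_t$.

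Since $2R^2(1-s)=\gamma^2$, formula \eqref{sc} becomes
\begin{equation}\label{dF}
\Bigl(\frac{dF_t}{d\Phi}\Bigr)^2=\frac{\Phi^2+\gamma^2}{\Phi^2+(1+t)^2}.
\end{equation}
The right side of the segment $[-i\gamma,i\gamma]$ goes to the right vertical side of $\mathcal R_t$, where $\Re F_t=h(t)$. In the half-disk $|\Phi|<\gamma$, the numerator and denominator in \eqref{dF} have positive real part. So $\Re(dF_t/d\Phi)>0$ there. Integration along horizontal segments gives $\Re F_t>h(t)$ for $|\Phi|\le\gamma$, $\Re\Phi>0$. The left half follows by symmetry.

For $|z|>1$ put $Z=\sqrt{X^2-4t^2}$, so that $Y^2=X^2-4$ and $\Phi=\frac12(Y+Z)$. Then
\begin{gather*}
z\Phi'=\frac{X\Phi}Z,\qquad \Phi^2+\gamma^2=\Phi Z,\qquad\Phi^2+(1+t)^2=\Phi\,\frac{Z-tY}{1-t},\\
Z^2-t^2Y^2=(1-t^2)X^2,\qquad 2\Phi^2=X^2-2-2t^2+YZ.
\end{gather*}
Inserting these identities into \eqref{dF}, we obtain
\[
(zF_t')^2=\frac{\Phi^2(Z+tY)}{(1+t)Z}=\frac{Z\bigl(X^2-2(1+t)\bigr)+Y\bigl(X^2-2t(1+t)\bigr)}{2Z},
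\]
which is \eqref{explicit}.
\end{proof}

\end{document}
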